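# Conditional Hardness of Sampling a Fixed Cellular Loss System at Constant Load

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the cost of sampling one fixed Gibbs point process as its total intensity $\lambda$ grows. We work with cellular loss systems, in which calls from finitely many classes arrive in the cells of a regular grid and are blocked by pairwise conflicts of finite range. We construct systems for which, at every sufficiently large constant load per cell, no perfect or approximate sampler runs in expected time polynomial in $\lambda$, unless NEXP = REXP. The first system lives on the three-dimensional cube and is homogeneous apart from a layer of bounded thickness along the walls. The second lives on the torus in any dimension $d\ge4$ and is invariant under all grid translations. The third, on the torus with $d\ge5$, stays hard under every sufficiently small finite-range perturbation of the interaction between cells. The size of the system is the only input. The proofs make correct and incorrect computations locally equivalent, so that the vacancies present at constant load cannot bias the system against the correct ones. The results do not cover dimension two or Euclidean hard spheres.

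## 1 Introduction

A perfect sampler returns a draw whose law is exactly the target distribution. Gibbs point processes are among the main targets of such samplers. Loss systems are a basic example: calls arrive at random locations, and a call is lost if it conflicts with one in progress. Typically the interaction is fixed and homogeneous, and only the size of the system grows.

Moka, Juneja and Mandjes [18] study running times in this setting. They let the intensity $\lambda$ on $[0,1]^d$ grow while the interaction range shrinks like $\lambda^{-\eta}$. For hard spheres with $\eta d\le1$, they show that naive acceptance-rejection (AR) and a version of dominated coupling from the past [16] take exponential time, and they gain an exponential factor by importance sampling. They call for effective samplers for a broad class of Gibbs processes. Their lower bounds concern particular algorithms, which leaves open whether every fixed finite-range process has *some* sampler that is polynomial in $\lambda$. We show that, under a standard complexity assumption, the answer is no.

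**Literature Review:** At low activity there are efficient perfect samplers [8, 13, 1]. For repulsive pair potentials of finite range, near-linear time is now known up to the spectral threshold of Göbel et al. [10]. At high activity, approximating the hard-core partition function is NP-hard on bounded-degree graphs [21] and on planar graphs [11]. Those reductions write a problem instance into the graph. A fixed homogeneous model has only one instance of each size, so NP-hardness is not expected [17].

Gottesman and Irani [12] showed that the size alone can carry an instance: translation-invariant tiling is NEXP-complete. See [5] for recent work on translation-invariant quantum systems. The tiling result concerns defect-free configurations, which correspond to infinite activity. At constant activity a positive fraction of the cells is vacant, and one vacancy can falsify a computation. Redundancy can raise the cost of falsification to the order of the side length. But the vacancies generally also produce a free energy of the order of the volume that depends on the stored data, and this overwhelms that cost. To our knowledge, no superpolynomial lower bound for all samplers was known, even conditionally, for a fixed finite-range model at fixed finite activity.

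Several of our ingredients are borrowed. Protecting a sequence by ferromagnetic planes is used in [7]. Removing errors island by island goes back to Gács [9]; see also [6]. Our factorization over islands and our count of inseparable sets are close to Cao's treatment of knots in lattice gauge theory [2]. Storing a tape in the digits of a coordinate follows Moore [19], and the use of tori of prime side follows [12]. Section 6.3 uses Wegner's gauge fields [22], homological storage [3], and cup products as in [4].

**Our Contributions:** Assume NEXP $\neq$ REXP, the exponential-time analogue of NP $\ne$ RP.

- We give a cellular loss system on the three-dimensional cube, with special classes along the walls, that has no polynomial-time sampler at any sufficiently large constant load. The same holds at polynomially growing loads, which correspond to $\eta d<1$.
- We obtain the same conclusion on the torus for $d\ge4$, where all cells are alike.
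- On the torus with $d\ge5$, we obtain it for a whole neighbourhood of interactions. Hardness therefore needs neither disorder nor fine tuning.

Behind these statements is an unconditional theorem: a simple test on the vacant cells of one sample decides a prescribed problem in nondeterministic exponential time.

**Organization:** Section 2 defines the models and Section 3 states the results. Section 4 gives the probabilistic criterion. Sections 5 and 6 present the cube and torus constructions, and Section 7 concludes. Proofs are in Appendix A.

## 2 Cellular Loss Systems

**Notation:** Divide $[0,1]^d$ into $L^d$ equal cells, indexed by $\Lambda=\{0,\dots,L-1\}^d$. Distance is measured in the maximum norm, either as usual (the *cube*) or modulo $L$ (the *torus*). The set of cells within distance $\rho$ of $s$ is $B(s,\rho)$. Constants never depend on $L$.

**Loss Systems:** A *cellular loss system* consists of a finite set $\mathcal M$ of classes, an integer $b\ge1$, and a symmetric conflict relation. Whether two calls conflict depends only on their classes and on the displacement between their cells. Calls in the same cell always conflict, and calls at distance more than $2b$ never do. On the torus every class is admissible in every cell. On the cube, the classes admissible in $s$ may depend on the *shape* $B(s,b)-s$, which varies only near the walls. None of these data depends on $L$.

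Take a Poisson process of intensity $\lambda$ on $[0,1]^d$ with independent uniform classes. Condition it to be *acceptable*, meaning that all calls are admissible and no two conflict. This is the steady state of the loss system. The *pattern* $X$ of a configuration lists the cell and class of each call. Acceptable patterns have law

$$\mu(X)\propto z^{|X|},\qquad z=\frac{\lambda}{|\mathcal M|L^d}.$$

We call $z$ the *load*. The *vacancy set* of $X$ is its set of empty cells.

**Perturbations:** An *$(r,\delta)$-perturbation* is a sum $W=\sum_{s\in\Lambda}W_s$, where $|W_s|\le\delta$ and $W_s$ depends only on the pattern in $B(s,r)$. It changes the law of acceptable patterns to $\mu(X)\propto z^{|X|}e^{-W(X)}$.

**Samplers:** A *sampler* is a randomized Turing machine that, given $L$, outputs a pattern whose law is within total variation distance $1/2$ of $\mu$. Perfect samplers are a special case.

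The classes NE and NEXP consist of the languages decidable in nondeterministic time $2^{O(|w|)}$ and $2^{|w|^{O(1)}}$, respectively, on input $w$. The class REXP is defined like NEXP, using randomized algorithms with one-sided error.

### 2.1 Loss Systems from Local Constraints

A *constraint system* of range $b$ has a finite alphabet $S$. It specifies when a *field* $\xi\in S^\Lambda$ is *flat* at a cell $s$. This depends only on the patch $v\mapsto\xi(s+v)$, $v\in B(s,b)-s$. Write

$$\Omega(D)=\{\xi:\ \xi\text{ is flat at every cell outside }D\}.$$

The associated loss system has one class for each flat patch, admissible in the cells of that shape. Two calls conflict if they share a cell or if their patches disagree at a common cell.

An acceptable pattern with vacancy set $D$ specifies a field in $\Omega(D)$, apart from its values on $D^\circ=\{s:B(s,b)\subseteq D\}$, which are arbitrary. Hence, for $W=0$, the vacancy set has law proportional to

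$$Y(D)=z^{-|D|}\,|S|^{-|D^\circ|}\,|\Omega(D)|.\tag{1}$$

## 3 Running Time Lower Bounds

Fix an integer $\kappa\ge1$. A nonempty set $\Gamma$ is an *island* of $D\subseteq\Lambda$, with center $s\in\Lambda$ and integer radius $\rho\ge0$, if

$$\Gamma=D\cap B(s,\rho)=D\cap B(s,\rho+\kappa),\qquad \rho+\kappa\le L/4.$$

The set $B(s,\rho+\kappa)\setminus B(s,\rho)$ is its *shell*. We call $D$ *erasable* if it can be emptied by repeatedly deleting an island of what remains. By Lemma 1 in the appendix, Algorithm 1 tests this in time polynomial in $L$.

**Algorithm 1** Erasability Test

1. Let $D$ be the vacancy set of the given pattern.
2. While $D$ has an island, delete one from $D$.
3. Accept if $D=\emptyset$. Otherwise, reject.

We consider three settings:

- **(a)** the cube, with $d=3$ and $W=0$;
- **(b)** the torus, with $d\ge4$ and $W=0$;
- **(c)** the torus, with $d\ge5$, a fixed $r$, and an arbitrary $(r,\delta)$-perturbation $W$.

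**Theorem 1.** *Let $\mathcal H\in\mathrm{NE}$. In each setting there are a cellular loss system, positive constants $\kappa,z_0,\delta$, and sizes $|w|\le L(w)\le2^{O(|w|)}$ computable in time $2^{O(|w|)}$, with the following property. For every sufficiently long word $w$, with $L=L(w)$ and any $z\ge z_0$:*

1. *if $w\in\mathcal H$, the vacancy set is erasable with $\mu$-probability at least $1-e^{-L}$;*
2. *if $w\notin\mathcal H$, no acceptable pattern has an erasable vacancy set.*

*In setting (c), the constants depend on $r$ but the system does not.*

**Corollary 1.** *In each setting there are one cellular loss system and constants $z_0,\delta>0$ such that the following holds for any loads $z_0\le z_L\le L^{O(1)}$, and in particular for every constant load $z\ge z_0$.*

1. *If some sampler has expected running time $\lambda^{O(1)}$, then $\mathrm{NEXP}=\mathrm{REXP}$.*
2. *If some sampler has expected running time $\exp(\lambda^{o(1)})$, then for every $\varepsilon>0$, every language in NE has a one-sided randomized algorithm with running time $O(2^{2^{\varepsilon|w|}})$.*

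**Remark 1** (Comparison with AR). Naive AR needs at most $e^{\lambda}$ iterations on average when $W=0$, since the empty configuration is acceptable. For small $z$, the method of [8] is efficient. Unless the conclusion in item 2 holds, no algorithm achieves $\exp(\lambda^{o(1)})$ for the same system at large $z$.

**Remark 2** (Need for an assumption). If NP = RP, then every unperturbed cellular loss system with a fixed rational load has a polynomial-time sampler, by [15]. An unconditional lower bound would therefore prove NP $\ne$ RP.

## 4 A Criterion for Erasability

Let $Y$ be a nonnegative function on the subsets of $\Lambda$.

**Condition 1:** For each triple $(\Gamma,s,\rho)$ there is a number $\theta$ such that $Y(D)=\theta\,Y(D\setminus\Gamma)$ whenever $\Gamma$ is an island of $D$ with center $s$ and radius $\rho$.

**Condition 2:** $Y(\emptyset)>0$, and $Y(D)\le C^L\varepsilon^{|D|}Y(\emptyset)$ for all $D$, where $C\ge1$.

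**Proposition 1.** *There is $\varepsilon_0(C,\kappa,d)>0$ such that, if Conditions 1 and 2 hold with $\varepsilon\le\varepsilon_0$, a random set with law proportional to $Y$ is erasable with probability at least $1-e^{-L}$.*

A constraint system, together with sizes $L(w)$ as in Theorem 1, is *faithful* to $\mathcal H$ if there are constants $C$ and $\kappa\ge2b$ such that, for all long $w$ and $L=L(w)$:

- **(P1)** $\Omega(\emptyset)\ne\emptyset$ if and only if $w\in\mathcal H$.
- **(P2)** If $w\in\mathcal H$, then $|\Omega(D)|\le C^{L+|D|}|\Omega(\emptyset)|$ for all $D$.
- **(P3)** The function $D\mapsto|\Omega(D)|$ satisfies Condition 1.

The difficulty is to have (P1) and (P3) together. Property (P3) says that the weight of an island does not depend on the data around it. This is natural for linear constraints, but linear systems are easy to solve. Our constraints are nonlinear in a way that no island can detect.

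## 5 Cube Model – Dimension Three

### 5.1 A Hard Problem on a Line

The logarithmic-space Cook–Levin reduction (see [20]) gives 3-CNF formulas $\Phi_w$ of size $2^{O(|w|)}$ that are satisfiable exactly when $w\in\mathcal H$. The literals of a clause are computable from $w$ and the index of the clause in space $O(|w|)$.

Fix a one-tape machine that works as follows on input $w$. It writes a clause index by universal branching and chooses a literal of that clause by existential branching. It then erases everything except the name of the corresponding variable. It halts on the first symbol of that name, in state $\top$ or $\bot$ according to the sign of the literal.

The tape alphabet is $\{0,\dots,b-1\}$, with blank $0$ and input letters $1,2$. We may assume that each non-halting state has one of four types. A *universal* or *existential* state has two successor states and leaves the tape and head unchanged. A *right* state reads, writes, changes state and moves right. A *left* state moves left and enters a prescribed state.

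Index tapes $\tau$ relative to the head. All reachable tapes are supported in $[-h,h]$, where $h$ is a fixed multiple of $|w|$. Let $m=\sum_{l\ge0}w_lb^l$, and put

$$n=mb^{2h+1},\qquad L(w)=n+1,\qquad \pi_k(i)=\lfloor i/b\rfloor+kn/b\quad(0\le k<b).$$

Each $\pi_k$ maps $\{0,\dots,n\}$ into itself.

Consider sequences $x(0),\dots,x(n)$ of bit strings of a fixed length. Each $x(i)$ must encode a residue $c(i)$ modulo $b$, a *loader* bit, and a set of *active* states. The further checks at index $i$ are:

1. $c(0)=0$, and $c(i)=c(i-1)+1$ for $i>0$.
2. The loader is on at $n$. If it is on at $i$ and $c(i)=0$, it is on at $\pi_0(i)$. If it is on at $i$ and $c(i)\ne0$, the initial state is active at $i$.
3. If a universal (existential) state is active at $i$, then both (at least one) of its successors are active at $i$. The states $\top$ and $\bot$ are not both active at $i$.
4. If a right state is active at $i$, and on reading $c(i)$ it writes $k$ and enters $p$, then $p$ is active at $\pi_k(i)$.
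5. If $i<n$ and a left state with successor $p$ is active at $\pi_{c(i)}(i)$, then $p$ is active at $i$.

**Proposition 2.** *For nonempty $w$, some sequence passes all checks if and only if $w\in\mathcal H$.*

### 5.2 The Constraint System

Write cells as $(i,j,t)$ and call $t$ the height. Each cell holds a bit $\phi$ and the bit-string registers $x,y_0,\dots,y_b$ and $\alpha_k,\beta_k,\gamma_k$ for $0\le k<b$.

At each height we impose the following *copy equations*, reading registers outside the cube as $0$. For $j\ge1$, the *column registers* $x,y_0,\dots,y_b,\phi$ at $(i,j)$ equal those at $(i,j-1)$. Moreover,

$$\begin{aligned}
\alpha_k(i,j)&=x(i,n)\ \text{ if }j=n, &\qquad \alpha_k(i,j)&=\alpha_k(i+k,j+b)\ \text{ otherwise},\\
\beta_k(i,j)&=\alpha_k(i,0)\ \text{ if }j=0, & \beta_k(i,j)&=\beta_k(i+1,j-1)\ \text{ otherwise},\\
\gamma_k(i,j)&=\beta_k(0,j)\ \text{ if }i<b, & \gamma_k(i,j)&=\gamma_k(i-b,j+1)\ \text{ otherwise},\\
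y_k(i,0)&=\gamma_k(i,0), & y_b(i,0)&=x(i-1,0).
\end{aligned}$$

If they all hold, then with $l=\lfloor i/b\rfloor$,

$$y_k(i,0)=\beta_k(0,l)=\alpha_k(l,0)=x(\pi_k(i),n).\tag{2}$$

Thus every cell in column $i$ holds all the data read by the checks at $i$. Let $q(i,j,t)$ be $0$ if those checks pass on the registers $x,y_0,\dots,y_b$ of this cell, and $1$ otherwise.

A field is flat at $(i,j,t)$ if:

- the copy equations whose left side is at this cell hold;
- for $t\ge1$, all registers, including $\phi$, equal those at $(i,j,t-1)$;
- $\phi=0$ when $t=0$, and $\phi=q$ when $t=n$.

A failed check makes the floor and the ceiling disagree about $\phi$. No island is large enough to see both.

**Proposition 3.** *This constraint system is faithful to $\mathcal H$.*

## 6 Torus Model

Write $\Lambda=U\times T$, where $U=\mathbb Z_L^2$, $T=\mathbb Z_L^f$ and $f=d-2$. The *fibre* over $u$ is $\{u\}\times T$. The unit vectors of $T$ are $e_1,\dots,e_f$.

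### 6.1 A Hard Problem on the Base

Let $\Sigma$ be finite and let $F$ be a partial map from $\Sigma^4$ to $\Sigma$. An array $\sigma\in\Sigma^U$ *obeys $F$ at $u$* if $\sigma(u)$ is the value of $F$ on the west, southwest, south and southeast neighbours of $u$.

**Proposition 4.** *There are $\Sigma$, $F$ and odd sizes $L(w)$ as in Theorem 1 such that, for long $w$, some array obeys $F$ everywhere if and only if $w\in\mathcal H$. For any $U'\subseteq U$, at most $|\Sigma|^{2L+|U'|}$ arrays obey $F$ outside $U'$.*

### 6.2 Dimension Four and Above

A field assigns a symbol $\sigma\in\Sigma$ and a bit $\phi$ to each cell. Let $q(u,t)$ be $0$ if $\sigma(\cdot,t)$ obeys $F$ at $u$, and $1$ otherwise. The field is flat at $(u,t)$ if, for all $k\le f$ and $v\in\{-1,0,1\}^2$,

$$\sigma(u+v,t+e_k)=\sigma(u+v,t),\qquad \phi(u,t+e_k)=\phi(u,t)+q(u,t)\pmod 2.\tag{3}$$

An error in the computation makes $\phi$ alternate. This costs nothing locally, but it is impossible around an odd cycle.

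**Proposition 5.** *For $d\ge4$, this constraint system is faithful to $\mathcal H$.*

### 6.3 Dimension Five and Above – Perturbations

The symbols in Section 6.2 can be read locally, so a perturbation could favour some of them. We now hide them.

All arithmetic is modulo 2. A *1-form* $a$ assigns a bit $a_k(t)$ to each edge $(t,t+e_k)$ of $T$. A *2-form* assigns a bit to each unit square, indexed by its base corner $t$ and directions $k<l$. For $g:T\to\mathbb F_2$ and 1-forms $a,a'$, define

$$\begin{aligned}
(\partial g)_k(t)&=g(t)+g(t+e_k),\\
(\partial a)_{kl}(t)&=a_k(t)+a_l(t+e_k)+a_l(t)+a_k(t+e_l),\\
(a\cup a')_{kl}(t)&=a_k(t)a'_l(t+e_k)+a_l(t)a'_k(t+e_l).
\end{aligned}$$

A 1-form is *closed* if $\partial a=0$. A form is *exact* if it lies in the image of $\partial$. Let $\omega_k$ be the indicator of the edges in direction $k$.

Encode $\Sigma$ in binary, and fix a Boolean circuit that computes $F$ and a flag saying that $F$ is defined. At each $u$, introduce bits $x_{u,1},\dots,x_{u,I}$ for the symbol and for the gates of the circuit. Obeying $F$ at $u$ then becomes a fixed list of polynomial equations of degree at most two. These determine $x_u$ from the bits at the same four neighbours.

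To each bit $x_{u,i}$ we attach two *primary* 1-forms $a_{u,i}$ and $\hat a_{u,i}$. Let $Q_{u,1},\dots,Q_{u,J}$ be the following 2-forms. First, for each $i$, take

$$a_{u,i}\cup\omega_1,\qquad \omega_2\cup\hat a_{u,i},\qquad a_{u,i}\cup\omega_2+\omega_1\cup\hat a_{u,i}.\tag{4}$$

Second, take each polynomial that must vanish at $u$, and replace its monomials $xx'$, $x$ and $1$ by $a\cup\hat a'$, $a\cup\omega_2$ and $\omega_1\cup\omega_2$, respectively. Here $a$ belongs to $x$ and $\hat a'$ to $x'$. To each $Q_{u,j}$ we attach a *secondary* 1-form $\phi_{u,j}$.

The cell $(u,t)$ stores the values at $t$ of the 1-forms attached to $u$. The field is flat there if:

- $\partial a(t)=0$ for every primary form $a$ attached to a point within distance 1 of $u$;
- $\partial\phi_{u,j}(t)=Q_{u,j}(t)$ for every $j$.

Call a function $\psi(D,\xi)\ge0$ *$R$-local* if it depends on $\xi$ only within distance $R$ of $D$, and $\psi(D\cup D',\xi)=\psi(D,\xi)\psi(D',\xi)$ whenever $D$ and $D'$ are more than $2R$ apart.

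**Proposition 6.** *For $d\ge5$, this constraint system satisfies (P1) and (P2). For every $R\ge1$ and every $R$-local $\psi$, the function $Y(D)=\sum_{\xi\in\Omega(D)}\psi(D,\xi)$ satisfies Condition 1 with $\kappa=2R+8$. In particular, taking $\psi\equiv1$, the system is faithful to $\mathcal H$.*

## 7 Conclusion

Unless NEXP = REXP, homogeneity, finite range, pairwise repulsion and constant load do not together guarantee a polynomial-time sampler. A method covering the general loss systems of [18] must then take superpolynomial time on some fixed model, whichever importance sampling measure or coupling it uses.

Our systems have many classes and a very large threshold $z_0$. They refer to a grid, and hardness is shown along a particular sequence of sizes. We leave open dimension two, the three-dimensional torus, and processes invariant under all translations of $\mathbb R^d$, including hard spheres.

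## Appendix A Proofs

We begin with three lemmas about islands.

**Lemma 1.** *Every nonempty subset of an erasable set has an island. Hence subsets of erasable sets are erasable, and the order of deletions does not matter.*

*Proof.* Let $\Gamma_1,\Gamma_2,\dots$ erase $D$, and let $\emptyset\ne D'\subseteq D$. Take the first $j$ for which $\Gamma_j$ meets $D'$. Then $D'\subseteq\bigcup_{i\ge j}\Gamma_i$, so $\Gamma_j\cap D'$ is an island of $D'$ with the same center and radius. ∎

**Lemma 2.** *A nonempty set without islands has at least $L/(4\kappa)$ cells. There are at most $C_0^N$ such sets with $N$ cells, where $C_0=2^{8\kappa14^d}$.*

*Proof.* Let $K$ be such a set and let $s\in K$. Every shell centered at $s$ with $\rho+\kappa\le L/4$ meets $K$. Taking $\rho=0,\kappa,2\kappa,\dots$ gives

$$|K\cap B(s,\ell)|\ge1+\lfloor\ell/\kappa\rfloor\ge\ell/\kappa\qquad(0\le\ell\le L/4).$$

This proves the first claim. It also gives $|K\cap B(s,\ell)|\ge\ell/(8\kappa)$ for all $\ell\le2L$.

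Place $\Lambda$ in a dyadic cube of side less than $2L$. Let $N_j$ be the number of dyadic cubes of side $2^j$ that meet $K$, and choose a point of $K$ in each. The ball of radius $2^j$ around each chosen point contains at least $2^j/(8\kappa)$ points of $K$. Each cell lies in at most $7^d$ of these balls, also on the torus. Thus $N_j\le8\kappa7^dN2^{-j}$, and $\sum_{j\ge1}N_j\le8\kappa7^dN$.

The set $K$ is determined by listing, in breadth-first order, which of the $2^d$ children of each such cube meet $K$. This takes at most $8\kappa14^dN$ bits. ∎

**Lemma 3.** *Let $S$ be an abelian group and $\kappa\ge2b$. Suppose that for each ball $B^+=B(s,\rho+\kappa)$ with $\rho+\kappa\le L/4$ there is a bijective change of variables after which:*

1. *flatness still has range $b$, and at cells of $B^+$ it consists of homogeneous linear equations;*
2. *every field that is flat on the shell agrees on the shell with a field that is flat on $B^+$.*

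*Then (P3) holds.*

*Proof.* Let $\Gamma$ be an island of $D$ with center $s$ and radius $\rho$. Put $B^-=B(s,\rho)$ and work in the new variables.

Given $\xi\in\Omega(D)$, take the field $\bar\xi$ supplied by item 2, and replace $\xi$ by $\bar\xi$ on $B^-$. Cells within distance $b$ of $B^-$ now see only $\bar\xi$, and other cells see no change. The result lies in $\Omega(D\setminus\Gamma)$. Hence $\Omega(D)$ and $\Omega(D\setminus\Gamma)$ have the same restrictions to the complement of $B^-$.

Let $G_\Gamma$ be the group of fields supported in $B^-$ that satisfy the equations at all cells of $B^+\setminus\Gamma$. The extensions of a given restriction in $\Omega(D)$ form a coset of $G_\Gamma$. Those in $\Omega(D\setminus\Gamma)$ form a coset of $G_\emptyset$. So we may take $\theta=|G_\Gamma|/|G_\emptyset|$. ∎

### A.1 Proof of Proposition 1

For each $D$, fix a maximal sequence of island deletions, and let $K=K(D)$ be what remains. Then $K$ has no island. The same islands, with the same centers and radii, erase $D\setminus K$. If $\Theta$ is the product of their factors, Condition 1 gives

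$$Y(D)=\Theta\,Y(K),\qquad Y(D\setminus K)=\Theta\,Y(\emptyset).$$

Therefore $Y(D)=Y(D\setminus K)\,Y(K)/Y(\emptyset)$. For fixed $K$, the map $D\mapsto D\setminus K$ is injective on the sets with $K(D)=K$. Summing over these sets and normalizing,

$$\mathbb P\big(K(D)=K\big)\le Y(K)/Y(\emptyset)\le C^L\varepsilon^{|K|}.$$

Choose $\varepsilon_0$ so that $C_0\varepsilon_0=\frac12(eC)^{-4\kappa}$. By Lemma 2,

$$\mathbb P\big(K(D)\ne\emptyset\big)\le C^L\sum_{N\ge L/(4\kappa)}(C_0\varepsilon)^N\le e^{-L}.\qquad∎$$

### A.2 Proof of Proposition 2

Call a set of reachable machine configurations *consistent* if:

- it contains the initial configuration;
- it contains at least one successor of each existential member, and all successors of its other members;
- it never contains both $(\top,\tau)$ and $(\bot,\tau)$.

A satisfying assignment of $\Phi_w$ gives a consistent set, by always choosing a true literal. Conversely, the halting members of a consistent set give noncontradictory literals, at least one from each clause. So a consistent set exists exactly when $w\in\mathcal H$.

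For a tape supported in $[-h,h]$, put

$$\iota(\tau)=\sum_{l=0}^h\tau_lb^l+n\sum_{l=1}^h\tau_{-l}b^{-l}.$$

The first sum is less than $b^{h+1}$. The second term is a multiple of $mb^{h+1}$ and is at most $n-mb^{h+1}$. Hence $\iota$ is injective, $\iota(\tau)<n$, and $\iota(\tau)\equiv\tau_0\pmod b$.

Writing $k$ and moving right changes $\iota(\tau)$ to $\pi_k(\iota(\tau))$. The map $i\mapsto\pi_{i\bmod b}(i)$ is a bijection of $\{0,\dots,n-1\}$, and moving left applies its inverse. The initial tape has index $m$, which is not divisible by $b$.

Suppose that a sequence passes all checks. Then $c(i)=i\bmod b$. The loader is on at $n,n/b,\dots,m$, so the initial state is active at $m$. By checks 3–5, the reachable configurations $(p,\tau)$ with $p$ active at $\iota(\tau)$ form a consistent set.

Conversely, given a consistent set, make $p$ active at $\iota(\tau)$ for each member $(p,\tau)$, and nowhere else. Set $c(i)=i\bmod b$, and turn the loader on exactly at $n,n/b,\dots,m$. Checks 1 and 2 hold by construction. Checks 3–5 follow from consistency, the injectivity of $\iota$, and the bijection above. ∎

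### A.3 Proof of Proposition 3

**(P1).** A field that is flat everywhere does not depend on the height, and $q=\phi=0$. By (2), such fields correspond to the sequences that pass all checks. Apply Proposition 2.

**(P2).** Read each copy equation as defining its left side. These definitions have no cycles. At height $0$, a field in $\Omega(D)$ is therefore determined by its values on $D$ and on the $L$ cells $(i,0,0)$. At greater heights, each cell outside $D$ copies the cell below it. Thus $|\Omega(D)|\le|S|^{L+|D|}$.

**(P3).** We apply Lemma 3 with $\kappa=2b$. The ball $B^+$ cannot meet both the floor and the ceiling. If it misses the ceiling, its equations are already homogeneous and linear.

If it meets the ceiling, replace $\phi$ by $\phi+q$ in every cell. Whenever the equations for $x,y_0,\dots,y_b$ hold at $(i,j,t)$, the value of $q$ there equals its values at $(i,j-1,t)$ and $(i,j,t-1)$, where these cells exist. So the copy and vertical equations for $\phi$ keep their form, and the ceiling equation becomes $\phi=0$. This proves item 1.

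For item 2, let $\xi$ be flat on the shell. Let $H^-\subset H^+$ be the projections of $B(s,\rho)$ and $B^+$ to the $(i,j)$-plane, and call $H^+\setminus H^-$ the *ring*. Call a height a *cap* if its distance from the height of $s$ lies in $(\rho,\rho+\kappa]$. At least one cap exists. Over the ring, $\xi$ does not depend on the height within $B^+$. At a cap, all copy equations located in $H^+$ hold.

Every register is joined by a chain of copy equations either to the constant $0$ or to a column register. Every column leaves $H^-$. Since steps have length at most $b$, each register over $H^-$ is joined, by equations located in $H^+$, to $0$ or to a register over the ring. Hence $\xi$ has the same values over $H^+$ at all caps.

Fix a cap $t_*$ and set $\bar\xi(i,j,t)=\xi(i,j,t_*)$. This field agrees with $\xi$ on the shell, and it satisfies the copy and vertical equations on $B^+$. If $B^+$ meets the floor or the ceiling, then the $\phi$ register of $\bar\xi$ vanishes over the ring. It is a column register, so it vanishes over all of $H^+$. Thus $\bar\xi$ is flat on $B^+$. ∎

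### A.4 Proof of Proposition 4

Let $m$ now be the integer with binary expansion $1w$. Membership in $\mathcal H$ has witnesses verifiable in time $m^{O(1)}$. For a large constant $c\ge3$, let $L(w)$ be the least prime above $m^c$. By Ingham's theorem [14], the gap after a prime $p$ is $o(p^{2/3})$. So $\lfloor L^{1/c}\rfloor=m$ for long $w$.

A symbol consists of the layers below. In each case, the stated requirements describe where $F$ is defined.

**Origin.** A column label is copied from the south and a row label from the west. Both lie in $\{\#,0,1\}$. Successive column labels, and successive row labels, must follow the arcs $\#\to0$, $0\to1$, $1\to0$ and $1\to\#$. A diagonal bit is copied from the southwest. Wherever at least one label is $\#$, this bit must equal $1$ exactly when both are $\#$.

Let $P,P'\subset\mathbb Z_L$ be the sets of columns and rows labelled $\#$. They are proper subsets, and they are nonempty because $L$ is odd. Let $G$ be the set of differences $i-j$ at which the diagonal bit is $1$. Then $G=P-j$ for every $j\in P'$, and $G=i-P'$ for every $i\in P$. Two distinct elements of $P'$ would make $P$ invariant under a nonzero shift, which is impossible for prime $L$. So $|P'|=|G|=|P|=1$. Conversely, any choice of one marked row and one marked column can be completed to valid labels.

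**Counter.** The marked row is blank. Every other row adds one to the binary number in the row below. The least significant digit is in the marked column, carries pass from west to east, and leading zeros stay blank. The row just below the marked row therefore holds $L-1$.

**Witness.** A bit is copied from the south, so each column has one free bit.

**Machine.** In the marked row, the work tape is copied from the counter below, and the head starts in the marked column. Each later row performs one step of a fixed deterministic machine. The machine computes $m$ and runs the verifier on the witness bits. Halting configurations are repeated. For large $c$ and long $w$, the machine halts in fewer than $L/2$ steps. In the marked row we require that the southern neighbour does not carry a head in a non-accepting state.

These layers can be completed exactly when a witness exists. For the counting claim, prescribe the array on row $0$, column $0$ and $U'$. Then $F$ determines the rest, row by row. ∎

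### A.5 Proof of Proposition 5

Suppose that a field is flat on the whole fibre over $u$. Then $q(u,\cdot)$ is constant. Summing (3) around a cycle of odd length $L$ shows that it is $0$. Hence $|\Omega(\emptyset)|$ is $2^{L^2}$ times the number of arrays obeying $F$ everywhere. This gives (P1).

For (P2), prescribe the increments of $\sigma$ and $\phi$ along the $f$ fibre edges leaving each cell of $D$, identifying $\Sigma$ with a cyclic group. There are at most $|S|^{f|D|}$ choices. By (3), a field in $\Omega(D)$ is then determined by its layer $t=0$. That layer obeys $F$ at every $u$ whose fibre misses $D$. By Proposition 4, it has at most $|\Sigma|^{2L+|D|}2^{L^2}$ possibilities.

For (P3), take $\kappa=2$. Represent each coordinate of $t$ by the integer closest to the corresponding coordinate of the center. Replace $\phi$ by $\phi+(t_1+\dots+t_f)q$. On $B^+$, equations (3) now say that the relevant increments of $\sigma$ and $\phi$ vanish. This is item 1 of Lemma 3.

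The intersection of the shell with a fibre is empty, a cube, or a cube with a concentric cube removed. For $f\ge2$ these sets are connected. A field flat on the shell is therefore constant on each of them. Extending these constants along the fibres gives item 2. ∎

### A.6 Proof of Proposition 6

**Gauge transformations.** Expanding the definitions shows that, at every $t$ with $\partial a(t)=\partial a'(t)=0$,

$$(a+\partial g)\cup(a'+\partial g')=a\cup a'+\partial\vartheta,\qquad \vartheta_k(t)=g(t)(a'+\partial g')_k(t)+a_k(t)g'(t+e_k).\tag{5}$$

A *gauge transformation* has a parameter $g:T\to\mathbb F_2$ for each primary form and a parameter $\chi:T\to\mathbb F_2$ for each secondary form. It adds $\partial g$ to each primary form. It adds to $\phi_{u,j}$ both $\partial\chi$ and the forms $\vartheta$ of the products in $Q_{u,j}$, with parameter $0$ for each $\omega_k$.

This map is a bijection of fields. By (5), it preserves the set of flat cells. The change at a cell depends only on the parameters and primary values within distance 1, and it is zero if those parameters vanish.

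**(P1).** Since $L$ is odd, each closed 1-form can be written as $\sum_kh_k\omega_k+\partial g$. Here $h_k$ is its sum around a cycle in direction $k$. By (5), for closed forms $a,a'$,

$$a\cup a'=\sum_{k<l}(h_kh'_l+h_lh'_k)\,\omega_k\cup\omega_l+\text{an exact form}.$$

A nonzero combination of the forms $\omega_k\cup\omega_l$ is not exact, because it has odd sum over some coordinate two-torus. Hence the three forms in (4) are exact precisely when, for some bit $x_{u,i}$,

$$a_{u,i}=x_{u,i}\,\omega_1,\qquad\hat a_{u,i}=x_{u,i}\,\omega_2\qquad\text{modulo exact forms}.\tag{6}$$

If (6) holds at $u$ and its neighbours, the remaining $Q_{u,j}$ are exact precisely when $x$ satisfies the polynomial equ at $u$.

Let $E$ be the number of exact 1-forms, so that there are $2^fE$ closed ones. Then $|\Omega(\emptyset)|$ is the number of solutions $x$ multiplied by

$$G=E^{2IL^2}(2^fE)^{JL^2}.$$

This proves (P1).

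**(P2).** Prescribe, at each cell of $D$, the values of $\partial a$ and $\partial\phi+Q$ for the forms stored there. These vanish at all other cells, and there are $2^{O(|D|)}$ choices. Each primary form now lies in one of at most $2^f$ cosets of the exact forms.

At most $|D|$ fibres meet $D$. Choose the cosets on them arbitrarily, in $2^{O(|D|)}$ ways, and set $x_u=0$ there. On the other fibres, (6) defines $x_u$, which determines the cosets. The resulting $x$ satisfies the equations at all but $9|D|$ points of $U$. As in Proposition 4, it has at most $2^{I(2L+9|D|)}$ possibilities.

Given the cosets, there are at most $G$ ways to choose the primary and then the secondary forms. This proves (P2).

**Condition 1.** Let $\Gamma$ be an island of $D$ with center $s$ and radius $\rho$. Put $D'=D\setminus\Gamma$ and write $B_\ell=B(s,\ell)$.

Define a reference field $\xi^0$ on $B_{\rho+\kappa}$ as follows. All primary forms vanish. If $Q_{u,j}$ contains the term $\omega_1\cup\omega_2$, then $\phi^0_{u,j}=(t_1\bmod2)\,\omega_2$ in integer coordinates on the ball. Otherwise $\phi^0_{u,j}=0$. This field is flat on $B_{\rho+\kappa-1}$.

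Let $\xi\in\Omega(D)$. The intersection of the shell with a fibre is empty, a cube, or a cube with a concentric cube removed. For $f\ge3$, the complex formed by its edges and unit squares is simply connected. Each primary form is closed on this complex, so it equals some $\partial g$ there. Applying these parameters makes all primary values vanish on $B_{\rho+\kappa-1}\setminus B_{\rho+1}$.

Flatness then gives $\partial(\phi+\phi^0)=0$ on $B_{\rho+\kappa-2}\setminus B_{\rho+2}$. The same argument on this thinner shell supplies parameters $\chi$ for which the transformed field equals $\xi^0$ on $B_{\rho+\kappa-3}\setminus B_{\rho+3}$.

Now set all parameters to zero on $B_{\rho+R+1}$, and call the resulting transformation $\mathcal G$. It leaves every field unchanged on $B_{\rho+R}$, so it preserves $\psi(\Gamma,\cdot)$. With $\ell=\rho+R+2$, we still have $\mathcal G\xi=\xi^0$ on $B_{\ell+3}\setminus B_\ell$.

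Call the primary values in $B_\ell$ and the secondary values in $B_{\ell+1}$ *free*. Call all other values the *exterior*. The exterior of a transformed field depends only on the exterior of the original field. Hence $\mathcal G$ maps the fields with the exterior of $\xi$ bijectively onto those with the exterior of $\mathcal G\xi$.

Free values affect flatness only at cells of $B_{\ell+2}$, and these cells read only $B_{\ell+3}$. It follows that:

- The sum of $\psi(\Gamma,\cdot)$ over the fields in $\Omega(D)$ with the exterior of $\xi$ equals a number $A$. This is the sum over the free values that, completed by $\xi^0$, are flat on $B_{\ell+2}\setminus\Gamma$.
- The number of fields in $\Omega(D')$ with the exterior of $\xi$ equals a number $A_0$. This counts the free values that, completed by $\xi^0$, are flat on $B_{\ell+2}$.

Neither number depends on $\xi$ or $D'$. Also $A_0\ge1$, because $\xi^0$ itself qualifies.

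Finally, $\psi(D,\cdot)=\psi(\Gamma,\cdot)\psi(D',\cdot)$, and the second factor depends only on the exterior. Since $\Omega(D')\subseteq\Omega(D)$, summing over exteriors gives $Y(D)=(A/A_0)\,Y(D')$. ∎

### A.7 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Use the systems of Propositions 3, 5 and 6. In setting (c), take $R=r+1$ and $\kappa=2R+8$.

If an acceptable pattern has an erasable vacancy set $D$, then $\Omega(D)\neq\emptyset$. Repeated use of (P3) gives $\Omega(\emptyset)\ne\emptyset$, so $w\in\mathcal H$ by (P1). This proves item 2. For item 1, let $w\in\mathcal H$.

*Settings (a) and (b).* Both $|D|$ and $|D^\circ|$ are additive when an island is split off. So the weight (1) satisfies Condition 1 by (P3). It satisfies Condition 2 with $\varepsilon=C/z$ by (P2). Proposition 1 applies for all large $z$.

*Setting (c).* Let $D_0$ be the vacancy set. Extend the pattern to a field $\xi$ by choosing independent uniform values on $D_0^\circ$. Write $e^{\delta-W_s}=1+g_s$, so that

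$$0\le g_s\le\bar g:=e^{2\delta}-1.$$

Regard $g_s$ as a function of $D_0\cap B(s,r)$ and of $\xi$ on $B(s,R)$. Set it to $0$ when these data do not arise from an acceptable pattern.

Put each cell $s$ in a set $D_1$, independently, with probability $g_s/(1+g_s)$. Then $D=D_0\cup D_1$ has law proportional to $Y(D)=\sum_{\xi\in\Omega(D)}\psi(D,\xi)$, where

$$\psi(D,\xi)=\sum_{D_0\cup D_1=D}z^{-|D_0|}\,|S|^{-|D_0^\circ|}\;\mathbf 1\{\xi\text{ is flat on }D\setminus D_0\}\prod_{s\in D_1}g_s.$$

This function is $R$-local, $\psi(\emptyset,\xi)=1$, and $\psi(D,\xi)\le(z^{-1}+\bar g+\bar g/z)^{|D|}$. Proposition 6 gives Condition 1, and (P2) gives Condition 2 with $\varepsilon=C(z^{-1}+\bar g+\bar g/z)$.

For large $z$ and small $\delta$, Proposition 1 shows that $D$ is erasable with probability at least $1-e^{-L}$. By Lemma 1, the subset $D_0$ is then erasable too. ∎

**Proof of Corollary 1.** Let $\mathcal H$ consist of the pairs $(M,v)$ such that the nondeterministic machine $M$ accepts $v$ within $2^{|v|}$ steps. This language is in NE. By padding, every language in NEXP reduces to it in polynomial time, and every language in NE reduces to it with linear growth in length. Apply Theorem 1 to $\mathcal H$.

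Suppose that a sampler has expected running time at most $\mathcal T(L)$. Given $w$, run it with $L=L(w)$ for at most $8\mathcal T(L)$ steps. Accept if it outputs an acceptable pattern that passes Algorithm 1.

A long word outside $\mathcal H$ is never accepted. A long word in $\mathcal H$ is accepted with probability at least

$$1-e^{-L}-\tfrac12-\tfrac18>\tfrac14.$$

Since $\lambda=L^{O(1)}=2^{O(|w|)}$, taking $\mathcal T(L)=L^{O(1)}$ proves item 1. Taking $\mathcal T(L)=\exp(L^{\varepsilon'})$ with $\varepsilon'>0$ arbitrarily small proves item 2. ∎
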